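# Learning from Agents with Unknown Participation Rates under Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents take part in federated learning with unknown and unequal probabilities, plain averaging optimizes the wrong objective. The methods that remove this bias without giving up the linear speedup in the number of agents keep at least one number per agent. This work determines how much memory is needed. Let agent $k$ have weight $q_k$, and let its participation probability be unknown but at least $r_k$. We show that, with $T$ rounds and $S$ bits of memory, the minimax mean-square error for estimating the weighted average of the agents' means is

$$
\Theta\left(\frac1T\left[\sum_k\frac{q_k^2}{r_k}+\frac1S\Big(\sum_k\frac{q_k}{\sqrt{r_k}}\Big)^2\right]\right).
$$

The constants are universal. The result holds for all weights and all $r_k\le1/4$, once the memory per coordinate and the products $r_kT$ exceed a logarithmic threshold. The same quantity determines the leading term of the optimal rates for smooth convex and strongly convex learning. The lower bound applies to arbitrary randomized algorithms. In particular, $K$ agents with equal weights and equal $r_k$ provide a speedup of order $\min\{K,S\}$, whereas logarithmic memory per coordinate gives the full speedup when the probabilities are known.

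**Index Terms:** federated learning, unknown participation, unbalanced data, memory–sample trade-off, Fisher information, minimax rate.

## I. Introduction and Motivation

This work studies learning from a large collection of agents that are available only from time to time. In federated learning [1], for example, a device reports to the server when its battery and connection allow. The server does not control these events and usually does not know their probabilities. If it averages the reports it receives, frequent participants are overrepresented, and the resulting bias does not vanish with time.

Known probabilities make the problem easy: one divides each report by its probability [2] and keeps a running sum. Unknown probabilities can be learned, but this calls for a record of each agent's past activity. The state of the algorithm then grows with the population, even when the quantity being learned is a single scalar.

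It is not evident that such a record is necessary. The algorithm needs only one aggregate correction, and hashing or sketching might conceivably produce it in small space. We show that they cannot, and we find the best accuracy attainable for a given memory budget.

### A. Problem Formulation

There are $K$ agents. Agent $k$ has an unknown data distribution $P_k$ and a known weight $q_k>0$, with $\sum_kq_k=1$. The weights may reflect local data sizes and may differ widely.

**Assumption 1.** In each round $t=1,\dots,T$, agent $k$ is active with an unknown probability $p_k\ge r_k$, where $r_k\in(0,1/4]$ is known. An active agent delivers its index and a fresh sample $x_{k,t}\sim P_k$. All activity indicators and samples are independent. ∎

**Definition 1.** An *$S$-bit algorithm* has a state $M_t$ that takes at most $2^S$ values. Starting from a fixed $M_0$, it computes

$$
M_t=\Phi_t(M_{t-1},X_t,\omega),
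$$

where $X_t$ is everything delivered in round $t$ and $\omega$ is a read-only random seed, independent of the data. The output is a function of $(M_T,\omega)$. All maps are arbitrary and may depend on $\{q_k\}$, $\{r_k\}$ and $T$. ∎

Computation within a round is unrestricted. Everything carried between rounds counts toward $S$, whether the server or the agents hold it.

We begin with the *averaging problem*. Here each $P_k$ is supported on the unit ball of $\mathbb R^d$ and has mean $m_k$, and the goal is to estimate

$$
m\triangleq\sum_{k=1}^Kq_km_k .
$$

Risk minimization is treated in Section V. The results are expressed through

$$
v_k\triangleq\frac{q_k}{\sqrt{r_k}},\qquad V\triangleq\|v\|_2^2+\frac{\|v\|_1^2}{S}. \tag{1}
$$

### B. Related Work

MIFA [3] and FedVARP [4] handle partial participation by storing the latest update of every agent. Wang and Ji [5] asked for a lightweight method under unknown participation statistics and proposed FedAU, which needs only a few scalars per agent. Other methods keep the time of each agent's last report [6] or its participation frequency [7], [8]. In all these cases the state grows at least linearly with $K$. One can instead sample a small cohort and wait for its members, but this discards most reports. To our knowledge, it was not known whether one of these two costs is unavoidable.

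Inference with limited memory is surveyed in [9]. The closest results concern properties of a single discrete distribution: collision probability [10], uniformity [11], and entropy [12], whose sample complexity under bounded memory was recently determined in [13]. As in [11], our hard instances hide one random sign per coordinate and use the fact that the memory cannot know many of these signs.

Two further ideas come from estimation under communication constraints. Barnes, Han and Özgür [14] bound the Fisher information in a short message. Hadar, Liu, Polyanskiy and Shayevitz [15] show that an interactive exchange of $S$ bits carries $O(S)$ Fisher information about a correlation, and they use common randomness to pass between correlation levels. Applying a bound of this kind to every round would lose a factor $1/r_k$ here. Decompositions of time at dyadic scales appear in the streaming lower bound of Dinur [16].

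### C. Contribution

This paper makes three contributions. First, and mainly, we prove that every $S$-bit algorithm has worst-case mean-square error $\Omega(V/T)$. The proof assigns each agent epochs of its own length, of order $1/r_k$. It then shows that all these time scales draw on a single budget of $S$ bits, so that no logarithmic factor is lost.

Second, we give an algorithm with error $O(V/T)$. It requires no state at the agents and never makes one agent wait for another.

Third, we transfer both bounds to smooth convex and strongly convex learning.

**Notation.** We write $r_{\min}=\min_kr_k$. Entropy $H$ and mutual information $I$ are in nats, so that $H(M_t)\le S$. For a scalar random variable, $\|Z\|_{L^2}^2=\mathbb EZ^2$. For a set of agents $\mathcal B$, we let $s_{\mathcal B}=(s_k)_{k\in\mathcal B}$. The letters $C$ and $c$ without subscripts denote positive universal constants.

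## II. Two Building Blocks

We recall two known techniques. The first underlies the algorithm, and the second underlies the lower bound.

### A. Waiting-Time Weights

The time since an agent's previous report has mean $1/p_k$, so it can replace the unknown inverse probability. Weights based on this observation are used in [5], [6].

An equivalent description will be useful. Issue one *ticket* to every agent in every round, and let each report redeem all the tickets its sender holds. Every agent then receives the same total weight, regardless of $p_k$. The drawback is that many agents hold tickets at the same time.

### B. Information in a Short Message

The next lemma collects two standard consequences of the variational formula for relative entropy. Part (a) is the type of inequality used in [14]. A proof is included in Appendix A.

**Lemma 1 (Information Inequalities).** *Let $M$ be a random variable with finitely many values.*

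*(a) If $\xi$ has independent zero-mean entries bounded in magnitude by $D$, then*

$$
\mathbb E\,\|\mathbb E[\xi\mid M]\|^2\le2D^2I(\xi;M).
$$

*(b) If $s$ is a vector of independent uniform signs and $A=A(M)$ is positive semidefinite with spectral norm at most one, then*

$$
\mathbb E[s^{\mathsf T}As]\le4I(s;M)+2\,\mathbb E\operatorname{tr}A .
$$

Both parts can also be applied conditionally and then averaged.

## III. The Sparse Ticket Algorithm

To save memory, we issue tickets at random and only rarely. Let

$$
T_0=\lfloor T/2\rfloor,\qquad \rho_k=\min\Big\{1,\frac{Sv_k}{40\|v\|_1}\Big\},\qquad\lambda_k=\rho_kr_k . \tag{2}
$$

The choice of $\rho_k$ is Neyman allocation [17], applied to memory rather than to samples. The seed specifies independent indicators $\chi_{k,t}\sim\mathrm{Bernoulli}(\lambda_k)$ for $t\le T_0$, and we set $\chi_{k,t}=0$ afterwards. Ticket $(k,t)$ is issued when $\chi_{k,t}=1$.

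At the end of round $t$, a ticket $(k,\tau)$ with $\tau\le t$ has *age* $r_k(t-\tau+1)$. It is *open* if agent $k$ was inactive in rounds $\tau,\dots,t$. Let $O_t$ contain the oldest open ticket of each agent that has one. Together with the seed, $O_t$ determines all open tickets.

---

**Algorithm 1 (Sparse tickets, with integer precision parameter $N$)**

**Initialize** $g_0=0$ and $O_0=\emptyset$.

**Repeat** for $t=1,\dots,T$:

1. For each active agent $k$, let $n_{k,t}$ be $\chi_{k,t}$ plus the number of its tickets that were open at the end of round $t-1$.
2. Set
$$
g_t=\operatorname{round}\Big(g_{t-1}+\sum_{k\text{ active}}\frac{q_kn_{k,t}}{\lambda_kT_0}\,x_{k,t}\Big),
$$
where each coordinate is rounded at random, without bias, to an adjacent multiple of $N^{-2}$.
3. Compute $O_t$.
4. Abort, with $g_T=0$, unless
$$
\sum_{O_t}\text{age}\le\frac S5,\qquad\sum_{\text{tickets issued so far}}e^{-\text{age}}\le\frac S{10},\qquad\|g_t\|_\infty\le N^5+1. \tag{3}
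$$

**End**

**Output** the projection $\widehat m$ of $g_T$ onto the unit ball.

---

The set $O_t$ is stored as its position in the list of all sets of issued tickets with total age at most $S/5$. This list depends only on the seed and on $t$.

**Theorem 1 (Achievable Error).** *Let $N=3dKT$ and $\Lambda=\ln N$. Under Assumption 1, if*

$$
S\ge140\,d\Lambda\qquad\text{and}\qquad r_{\min}T\ge12\Lambda, \tag{4}
$$

*then Algorithm 1 is an $S$-bit algorithm and*

$$
\mathbb E\|\widehat m-m\|^2\le362\,V/T .
$$

The full proof is in Appendix B.

**Sketch of the Proof.** Each ticket is redeemed by a sample with mean $m_k$, so the weighted sum is unbiased apart from a rare failure event. Its variance is of order $T^{-1}\sum_kv_k^2/\rho_k$, which is $O(V/T)$. Old tickets are exponentially unlikely to remain open. This confines $O_t$ to a list of at most $e^{0.3S}$ sets. ∎

## IV. A Matching Lower Bound for All Algorithms

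**Theorem 2 (Lower Bound).** *Let $S\ge1$ and $r_{\min}T\ge1$. For every $S$-bit algorithm there is an instance satisfying Assumption 1 on which*

$$
\mathbb E(\widehat m-m)^2\ge10^{-6}\,V/T .
$$

*The instance has scalar samples in $\{-1,+1\}$, probabilities $p_k\in\{r_k,2r_k\}$, and $|m|\le\sqrt{V/T}$.*

The full proof is in Appendix C. The constants have not been optimized.

**Sketch of the Proof.** A hidden sign $s_k$ decides whether agent $k$ is a frequent or an infrequent participant. A parameter $\theta$ moves the means of the two groups in opposite directions. The two effects cancel in any single round after averaging over the signs, but they do not cancel in $m$. It suffices to show that $M_T$ has $O(ST)$ Fisher information about $\theta$, even if the signs are disclosed at the end.

We split the score into two parts. The first is a martingale whose coefficients are centered functions of each agent's recent history. Only their conditional means given the current state matter, and Lemma 1 bounds those.

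The second part involves epochs in which an agent reports once and reveals nothing about its sign. This part is controlled by what the memory knows about the signs when the epoch starts and about the reports when it ends. Suitable centering makes the contributions of different epochs orthogonal. The chain rule for entropy then charges all epoch lengths to the same $S$ bits. ∎

### A. Comparison with Known Participation Rates

Theorems 1 and 2 show that the minimax error is $\Theta(V/T)$ under (4). If the $p_k$ were given, a running sum of the terms $q_kx_{k,t}/(p_kT)$ would have error $O(\|v\|_2^2/T)$ and would use $O(d\Lambda)$ bits. With unknown $p_k$, the same order of accuracy is reached exactly when $S$ is at least of order

$$
S^\star=\frac{\|v\|_1^2}{\|v\|_2^2}\in[1,K].
$$

In the balanced case $q_k=1/K$ and $r_k=r$, the minimax error is

$$
\Theta\Big(\frac1{rT\min\{K,S\}}\Big).
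$$

A linear speedup therefore costs $\Omega(1)$ bits per agent, however long the algorithm runs. Under (4), $O(1)$ bits per agent also suffice.

Unbalanced weights lower the threshold. Suppose the $r_k$ are equal and $q_k\propto k^{-\gamma}$ for a fixed $\gamma$. Then $S^\star$ has order $K$ for $0\le\gamma<1/2$, order $K^{2-2\gamma}$ for $1/2<\gamma<1$, and order $\ln^2K$ for $\gamma=1$.

## V. Extension to Risk Minimization

Let $\mathcal W$ be the ball of radius $R$ around the origin in $\mathbb R^d$, and consider

$$
w^\star\in\arg\min_{w\in\mathcal W}J(w),\qquad J(w)\triangleq\sum_{k=1}^Kq_k\,\mathbb E_{x\sim P_k}Q(w;x).
$$

**Assumption 2.** On $\mathcal W$, each loss $Q(\cdot;x)$ is differentiable with gradient norm at most $G$. The risk $J$ has a $\delta$-Lipschitz gradient and is $\nu$-strongly convex, where $\nu=0$ means convex. ∎

We use Algorithm 1 as the gradient estimator in mini-batch projected gradient descent. Let $N=3dKT$, $\Lambda=\ln N$, $B=\lceil12\Lambda/r_{\min}\rceil$ and $n=\lfloor T/B\rfloor$. The operator $[\cdot]$ rounds each coordinate toward zero to a multiple of $RN^{-5}$. The step-sizes $\mu_j$ and weights $\gamma_j$ are specified in Appendix D.

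---

**Algorithm 2 (Learning with sparse tickets)**

**Initialize** $w_1=0$ and $\widehat w=0$.

**Repeat** for $j=1,\dots,n$:

1. Run Algorithm 1 for $B$ rounds on the vectors $\nabla Q(w_j;x_{k,t})/G$, with budget $\lfloor S/2\rfloor$, precision $N$ and fresh randomness. Let $\widehat g_j$ be $G$ times its final accumulator.
2. Let $w_j^+$ be the projection of $w_j-\mu_j\widehat g_j$ onto $\mathcal W$.
3. Set $w_{j+1}=[w_j^+]$ and $\widehat w\leftarrow\widehat w+[\gamma_jw_j^+/\sum_{i=1}^n\gamma_i]$.

**End**

**Output** $\widehat w$.

---

**Theorem 3 (Optimal Learning Rates).** *Consider the problems satisfying Assumptions 1 and 2, and let $\epsilon=\sqrt{V/T}$.*

*(a) If $S\ge300\,d\Lambda$ and $T\ge B$, then Algorithm 2 is an $S$-bit algorithm and*

$$
\mathbb EJ(\widehat w)-J(w^\star)\le C\cdot
\begin{cases}
GR\epsilon+\dfrac{\delta R^2B}{T},&\nu=0,\\[2mm]
\dfrac{G^2\epsilon^2}{\nu}+\dfrac{\delta^2R^2B^2}{\nu T^2},&\nu>0.
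\end{cases}
$$

*(b) Let $S\ge1$ and $r_{\min}T\ge1$. Every $S$-bit algorithm has worst-case expected excess risk at least*

- *$cGR\epsilon$, if $\nu=0$ and $\epsilon\le\min\{1/2,\delta R/G\}$;*
- *$cG^2\epsilon^2/\nu$, if $0<\nu\le\min\{\delta,G/(2R)\}$ and $\epsilon\le\nu R/G$.*

The proof is in Appendix D. Since $B$ grows logarithmically in $T$, the second terms in (a) are of lower order, and the leading terms match (b). Algorithm 2 needs one gradient per report, while the lower bound allows access to the samples themselves.

## VI. Conclusion

We determined, up to universal constants, the accuracy with which an $S$-bit algorithm can correct for unknown participation. Limited memory adds the term $\|v\|_1^2/S$ to the classical variance $\|v\|_2^2$. The budget $S$ includes the stored model, so the added term matters when $S^\star$ is large compared with the model size. Remaining questions include the sharp constant, nonconvex risks, and whether the same order is attainable when the random seed cannot be reread.

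## Appendix A: Proof of Lemma 1

For probability laws $P'$ and $P$ and a bounded function $f$, the variational formula gives

$$
\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\ln\mathbb E_Pe^f .
$$

We take $P$ to be the prior and $P'$ the posterior given a value of $M$. The divergence then averages to the mutual information.

For (a), let $\bar\xi$ be the posterior mean and let $f=\bar\xi^{\mathsf T}\xi/D^2$. Hoeffding's lemma gives $\ln\mathbb E_Pe^f\le\|\bar\xi\|^2/(2D^2)$. Hence $\|\bar\xi\|^2\le2D^2\,\mathrm{KL}(P'\|P)$.

For (b), let $f=s^{\mathsf T}As/4$ and let $g$ be a standard Gaussian vector. Then

$$
\mathbb E_Pe^f=\mathbb E_g\mathbb E_se^{g^{\mathsf T}A^{1/2}s/\sqrt2}\le\mathbb E_ge^{g^{\mathsf T}Ag/4}=\det(\mathrm{Id}-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}.
$$

The last step uses $-\ln(1-x/2)\le x$ on $[0,1]$. Averaging over $M$ proves both claims. ∎

## Appendix B: Proof of Theorem 1

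We prove a slightly stronger statement, which is also needed for Theorem 3.

**Lemma 2 (Coupling with an Unbiased Estimator).** *Let $N\ge3dKT$ be an integer, and suppose (4) holds with $\Lambda=\ln N$. Then Algorithm 1 uses at most $S$ bits. Moreover, there is a random vector $\widetilde m$ such that*

$$
\mathbb E\widetilde m=m,\qquad\mathbb E\|\widetilde m-m\|^2\le361\,V/T,\qquad\mathbb P(g_T\ne\widetilde m)\le N^{-4}.
$$

**Proof.** We use throughout that $V\ge4\sum_kq_k^2\ge4/K$, and hence $V/T\ge1/N$.

*Memory.* Under the second condition in (3), the number of ticket sets with total age at most $S/5$ is at most

$$
e^{S/5}\prod_{\text{tickets}}(1+e^{-\text{age}})\le e^{0.3S}.
$$

The accumulator takes at most $(2N^7+2N^2+1)^d\le N^{8d}$ values. With one more state for aborting, the total is at most $e^{0.36S}+1\le2^S$.

*Mean and variance.* Remove the abort rule, and extend the activity and sample sequences beyond round $T$. Let $y_{k,t}$ be the first sample delivered by agent $k$ in round $t$ or later. Define

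$$
Z_k=\sum_{t\le T_0}\chi_{k,t}\,y_{k,t},\qquad\widetilde m=\sum_k\frac{q_kZ_k}{\lambda_kT_0}+\eta,
$$

where $\eta$ is the sum of the $T$ rounding errors. Given the data and the tickets, these errors are martingale differences. Thus $\eta$ has conditional mean zero, and $\mathbb E\|\eta\|^2\le dTN^{-4}\le V/T$.

We have $\mathbb EZ_k=\lambda_kT_0m_k$, so $\widetilde m$ is unbiased. The variables $y_{k,t}$ and $y_{k,t'}$ come from the same report with probability $(1-p_k)^{|t-t'|}$, and distinct reports are independent. Therefore

$$
\begin{aligned}
\mathbb E\|Z_k-\mathbb EZ_k\|^2
&=\mathbb E\Big\|\sum_{t\le T_0}(\chi_{k,t}-\lambda_k)y_{k,t}\Big\|^2+\lambda_k^2\,\mathbb E\Big\|\sum_{t\le T_0}(y_{k,t}-m_k)\Big\|^2\\
&\le\lambda_kT_0+\frac{2\lambda_k^2T_0}{p_k}\le3\lambda_kT_0 .
\end{aligned}
$$

The $Z_k$ are independent and $T_0\ge T/3$. By (2),

$$
\mathbb E\|\widetilde m-m\|^2\le\frac9T\sum_k\frac{v_k^2}{\rho_k}+\frac VT\le\frac{361V}T .
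$$

*Failure probability.* Fix $t$, and let $A_k$ be the age of the oldest open ticket of agent $k$, or zero if there is none. The $A_k$ are independent, and

$$
\mathbb Ee^{A_k/2}\le1+\sum_{j\ge1}\lambda_k(1-p_k)^je^{r_kj/2}\le1+2\rho_k .
$$

Since $\sum_k\rho_k\le S/40$, Markov's inequality shows that the first condition in (3) fails with probability at most $e^{-S/20}$.

Let $Y$ be the sum in the second condition. Using $e^x-1\le2x$ on $[0,1]$, we get

$$
\mathbb Ee^Y\le\exp\Big(2\sum_k\lambda_k\sum_{j\ge1}e^{-r_kj}\Big)\le e^{S/20}.
$$

This condition also fails with probability at most $e^{-S/20}$. Over all rounds, the two failure probabilities sum to at most $2TN^{-7}\le N^{-5}$.

The total weight $\sum_{k,t}q_k\chi_{k,t}/(\lambda_kT_0)$ has mean one, so it exceeds $N^5$ with probability at most $N^{-5}$. Otherwise the third condition holds in every round, because the rounding errors total at most one per coordinate.

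Finally, some ticket is still open after round $T$ with probability at most $Ke^{-r_{\min}T/2}\le N^{-5}$. Outside all these events $g_T=\widetilde m$, and $3N^{-5}\le N^{-4}$. ∎

**Proof of Theorem 1.** Projection onto the unit ball does not increase the distance to $m$, and it makes that distance at most two. Lemma 2 therefore gives

$$
\mathbb E\|\widehat m-m\|^2\le361V/T+4N^{-4}\le362V/T. \qquad∎
$$

## Appendix C: Proof of Theorem 2

We construct a family of instances and represent its score (Lemma 3). We then split the score and bound the two parts (Lemmas 4 and 5), and we sum the information over all epoch lengths (Lemma 6). This gives a bound on the Fisher information (Lemma 7), from which the theorem follows.

All estimates hold for every fixed seed. We may therefore treat the algorithm as deterministic and average over the seed at the end.

### A. The Hard Family

Let $s_1,\dots,s_K$ be independent uniform signs. Fix amplitudes $c_k\ge0$, and let $\theta$ satisfy $|\theta|c_k\le1/2$ for all $k$. Write $X_{k,t}=0$ when agent $k$ is inactive in round $t$, and let $X_{k,t}$ be its sample otherwise. Given $s$, these variables are independent, with

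$$
p_k=\frac{3+s_k}2\,r_k,\qquad\mathbb P_\theta(X_{k,t}=\pm1\mid s)=\frac{p_k\pm\theta c_ks_kr_k}2 . \tag{5}
$$

Thus $m_k=\theta c_k/2$ if $s_k=1$, and $m_k=-\theta c_k$ if $s_k=-1$. Consequently,

$$
\mathbb E_s\,\partial_\theta m=-\frac14\sum_kq_kc_k,\qquad|m|\le|\theta|\sum_kq_kc_k . \tag{6}
$$

Let $\mathcal I(\theta)$ be the Fisher information of the pair $(s,M_T)$.

Now fix $\theta$. We generate (5) by first drawing a *label* for every $(k,t)$. The labels are independent of each other and of $s$.

| Label | Probability | Law of $X_{k,t}$ |
|---|---|---|
| idle | $1-2r_k$ | equal to $0$ |
| neutral | $r_k/2$ | a uniform sign |
| revealing | $3r_k/2$ | the remainder of (5), normalized |

The remainder has mass $2r_k-p_k\ge0$ at zero and mass $(p_k\pm\theta c_ks_kr_k)/2-r_k/4\ge0$ at $\pm1$, so the construction is valid. Only revealing observations depend on $s$. The algorithm does not see the labels.

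The *record* of a set of rounds consists of all their labels and observations. Given $s$, the records of different rounds are independent. Define

$$
\zeta_{k,t}=X_{k,t}\mathbf 1\{\text{neutral}\},\qquad\iota_{k,t}=\frac{\mathbf 1\{\text{idle}\}}{1-2r_k}.
$$

These variables are independent of $s$, and they satisfy

$$
\mathbb E\zeta_{k,t}=0,\quad\mathbb E\zeta_{k,t}^2=\frac{r_k}2,\quad\mathbb E\iota_{k,t}=1,\quad\operatorname{Var}\iota_{k,t}\le4r_k,\quad\zeta_{k,t}\iota_{k,t}=0. \tag{7}
$$

We write $\mathcal PZ=\mathbb E[Z\mid s,M_T]$. The operator $\mathcal P$ is a contraction in $L^2$.

**Lemma 3 (Score Representation).** *Let $\Gamma=\sum_{k,t}c_ks_k\zeta_{k,t}$. Then*

$$
\mathcal I(\theta)=4\|\mathcal P\Gamma\|_{L^2}^2\le2T\sum_kc_k^2r_k .
$$

**Proof.** For $x\in\{-1,0,1\}$,

$$
\partial_\theta\mathbb P_\theta(X_{k,t}=x\mid s)=\frac{xc_ks_kr_k}2=\mathbb E\big[2c_ks_k\zeta_{k,t}\mathbf 1\{X_{k,t}=x\}\mid s\big].
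$$

Hence the score of $(s,X_1,\dots,X_T)$ is the conditional mean of $2\Gamma$ given these variables. Since $M_T$ is a function of the observations, the score of $(s,M_T)$ is $2\mathcal P\Gamma$. The inequality follows from contraction and (7). ∎

In Subsections B–E we take $c_k=r_k^{-1/2}$.

### B. Local Epochs

The *level* of agent $k$ is the integer $\ell\ge0$ for which $1/8<2^\ell r_k\le1/4$. Let $\mathcal C_\ell$ be the set of agents of level $\ell$, and let $\ell^\star$ be the largest level. For $k\in\mathcal C_\ell$,

$$
c_k^2\le8\cdot2^\ell,\qquad(1-2r_k)^{2^\ell}\ge\frac12 . \tag{8}
$$

Moreover, $2^{\ell^\star}\le T/4$, because $r_{\min}T\ge1$.

Fix a shift $h\in\{0,\dots,2^{\ell^\star}-1\}$. For each $\ell\le\ell^\star$, cut $(0,T]$ at the integers congruent to $h$ modulo $2^\ell$. Each resulting interval $(a,b]$ defines an *epoch* $e=(\ell,a,b)$, of length at most $2^\ell$. Two distinct epochs are either disjoint in time, or have different levels, with the lower-level interval contained in the higher-level one.

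For $k\in\mathcal C_\ell$ and $a\le t\le b$, set

$$
u^e_{k,t}=\prod_{a<\tau\le t}\iota_{k,\tau},\qquad z^e_{k,t}=\sum_{a<t'\le t}\zeta_{k,t'}\prod_{a<\tau\le t,\ \tau\ne t'}\iota_{k,\tau}.
$$

At most one term in the last sum is nonzero. By (7) and (8),

$$
0\le u^e_{k,t}\le2,\qquad|z^e_{k,t}|\le2,\qquad\mathbb Eu^e_{k,t}=1,\qquad\mathbb Ez^e_{k,t}=0 .
$$

For $t\in(a,b]$, write $\alpha_{k,t}=1-u^e_{k,t-1}$ and $\beta_{k,t}=z^e_{k,t-1}$. Also write $z_k^e=z^e_{k,b}$ and $z^e=(z_k^e)_{k\in\mathcal C_\ell}$. Summing the recursion

$$
z^e_{k,t}=z^e_{k,t-1}\iota_{k,t}+u^e_{k,t-1}\zeta_{k,t}
$$

over the epoch gives

$$
\sum_{a<t\le b}\zeta_{k,t}=z_k^e+\sum_{a<t\le b}\big[\alpha_{k,t}\zeta_{k,t}+\beta_{k,t}(1-\iota_{k,t})\big].
$$

It follows that

$$
\Gamma=F+\sum_eG_e, \tag{9}
$$

where

$$
F=\sum_{k,t}c_ks_k\big[\alpha_{k,t}\zeta_{k,t}+\beta_{k,t}(1-\iota_{k,t})\big],\qquad G_e=\sum_{k\in\mathcal C_\ell}c_ks_kz_k^e .
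$$

### C. The Martingale Part

**Lemma 4 (Martingale Bound).** *For every shift, $\|\mathcal PF\|_{L^2}^2\le33ST$.*

**Proof.** Let $\bar\alpha_{k,t}$ and $\bar\beta_{k,t}$ be the conditional means of $\alpha_{k,t}$ and $\beta_{k,t}$ given $(s,M_{t-1})$. The variables $\alpha_{k,t}$ and $\beta_{k,t}$ depend only on rounds before $t$. Conditioning also on the record of rounds $t,\dots,T$ therefore leaves these means unchanged. That record and $M_{t-1}$ determine $M_T$, $\zeta_{k,t}$ and $\iota_{k,t}$. By the tower property, $\mathcal PF=\mathcal P\bar F$, where $\bar F$ is $F$ with barred coefficients.

Given $s$ and the rounds before $t$, the variables $\zeta_{k,t}$ and $1-\iota_{k,t}$, for $k=1,\dots,K$, are centered and pairwise uncorrelated. Using (7) and $c_k^2r_k=1$, we obtain

$$
\|\bar F\|_{L^2}^2\le\sum_{t}\sum_k\mathbb E\Big[\frac12\bar\alpha_{k,t}^2+4\bar\beta_{k,t}^2\Big].
$$

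For fixed $t$ and given $s$, the $\alpha_{k,t}$ are independent, centered and bounded by one. The $\beta_{k,t}$ are independent, centered and bounded by two. Lemma 1(a) gives

$$
\sum_k\mathbb E\bar\alpha_{k,t}^2\le2S,\qquad\sum_k\mathbb E\bar\beta_{k,t}^2\le8S .
$$

Summing over $t$ proves the claim. ∎

### D. The Epoch Part

For an epoch $e=(\ell,a,b)$, let $L_e$ denote the labels of all agents in $(a,b]$. Let $\mathcal B_e$ consist of all agents of level below $\ell$, together with all agents that have a revealing label in $(a,b]$. Define

$$
\mathcal A_e=\sigma(M_a,L_e,s_{\mathcal B_e}).
$$

Given $s$, $L_e$ and the record up to round $a$, the law of the observations in $(a,b]$ depends only on $L_e$ and $s_{\mathcal B_e}$. This proves the following property.

> **(P)** Given $\mathcal A_e$, the record of $(a,b]$ is independent of the pair formed by $s$ and the record up to round $a$.

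Call $k\in\mathcal C_\ell$ *marked* if it has exactly one non-idle label in $(a,b]$ and that label is neutral. Marked agents lie outside $\mathcal B_e$. Given $\mathcal A_e$, the entries of $z^e$ are independent. They vanish for unmarked agents, and for marked agents they are uniform signs multiplied by constants in $[1,2]$.

We introduce

$$
\bar s^e=\mathbb E[s_{\mathcal C_\ell}\mid\mathcal A_e],\qquad\bar z^e=\mathbb E[z^e\mid\mathcal A_e,M_b],
$$

$$
I_e^{\rm in}=I(s_{\mathcal C_\ell};M_a\mid L_e,s_{\mathcal B_e}),\qquad I_e^{\rm out}=I(z^e;M_b\mid\mathcal A_e).
$$

**Lemma 5 (Epoch Bound).** *Let $\mathcal E=\sum_e2^{\ell}(I_e^{\rm in}+I_e^{\rm out})$, where $\ell$ is the level of $e$. Then*

$$
\Big\|\mathcal P\sum_eG_e\Big\|_{L^2}\le\big(8+\sqrt{128}\big)\sqrt{\mathcal E}.
$$

**Proof.** Define

$$
G_e'=\sum_{k\in\mathcal C_\ell}c_k\bar s_k^ez_k^e,\qquad G_e''=\sum_{k\in\mathcal C_\ell}c_k(s_k-\bar s_k^e)\bar z_k^e .
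$$

*Step 1: replacement.* The pair $(z^e,M_b)$ is a function of $M_a$ and the record of $(a,b]$. By (P), $\bar z^e=\mathbb E[z^e\mid\mathcal A_e,M_b,s]$. Conditioning further on the rounds after $b$ changes nothing, and it determines $M_T$. Since

$$
G_e-G_e'-G_e''=\sum_{k\in\mathcal C_\ell}c_k(s_k-\bar s_k^e)(z_k^e-\bar z_k^e),
$$

we conclude that $\mathcal PG_e=\mathcal P(G_e'+G_e'')$.

*Step 2: one epoch.* Given $(L_e,s_{\mathcal B_e})$, the signs $s_k$ of the marked agents are independent and uniform. By (8) and Lemma 1(a),

$$
\|G_e'\|_{L^2}^2\le32\cdot2^\ell\,\mathbb E\sum_{k\text{ marked}}(\bar s_k^e)^2\le64\cdot2^\ell I_e^{\rm in}. \tag{10}
$$

Next let $\Delta=\operatorname{diag}\{c_k:k\in\mathcal C_\ell\}$ and

$$
\Sigma=\Delta\,\mathbb E[\bar z^e(\bar z^e)^{\mathsf T}\mid\mathcal A_e]\,\Delta .
$$

This matrix is positive semidefinite and is supported on the marked agents. By Jensen's inequality it is dominated by the same expression with $z^e$ in place of $\bar z^e$. Its spectral norm is thus at most $32\cdot2^\ell$. Lemma 1(a), applied given $\mathcal A_e$, yields

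$$
\mathbb E\operatorname{tr}\Sigma\le8\cdot2^\ell\,\mathbb E\|\bar z^e\|^2\le64\cdot2^\ell I_e^{\rm out}.
$$

By (P), $s$ and $\bar z^e$ are independent given $\mathcal A_e$. Hence

$$
\|G_e''\|_{L^2}^2=\mathbb E\big[(s_{\mathcal C_\ell}-\bar s^e)^{\mathsf T}\Sigma(s_{\mathcal C_\ell}-\bar s^e)\big]\le\mathbb E\big[s_{\mathcal C_\ell}^{\mathsf T}\Sigma s_{\mathcal C_\ell}\big].
$$

Apply Lemma 1(b) to the marked signs, given $(L_e,s_{\mathcal B_e})$, with $M=M_a$ and $A=\Sigma/(32\cdot2^\ell)$. The result is

$$
\|G_e''\|_{L^2}^2\le128\cdot2^\ell(I_e^{\rm in}+I_e^{\rm out}). \tag{11}
$$

*Step 3: the $G_e'$ are orthogonal.* Condition on $s$ and on all labels. Each nonzero term of $\sum_eG_e'$ is a neutral observation multiplied by a coefficient determined by strictly earlier rounds. Different terms use different neutral observations. Each such observation is a uniform sign, independent of all other observations in the same or earlier rounds. The product of two different terms therefore has mean zero.

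*Step 4: the $G_e''$ are orthogonal.* Take distinct epochs $e=(\ell,a,b)$ and $e'=(\ell',a',b')$. Up to exchanging them, there are two cases.

Suppose $b\le a'$. Condition on $s$, on $L_{e'}$ and on the record up to round $a'$. This determines $G_e''$ and $\bar s^{e'}$. By (P), the conditional mean of $\bar z^{e'}$ is $\mathbb E[z^{e'}\mid\mathcal A_{e'}]=0$. Thus $\mathbb E[G_e''G_{e'}'']=0$.

Suppose instead that $\ell<\ell'$ and $(a,b]\subseteq(a',b']$. Then $\mathcal B_e\cup\mathcal C_\ell\subseteq\mathcal B_{e'}$. Condition on $\mathcal A_{e'}$ and on the record of $(a',b']$. This determines $M_a$, $M_b$, $L_e$ and every sign that enters $G_e''$. It therefore determines $G_e''$, and it also determines $\bar z^{e'}$. By (P), the conditional mean of $s_{\mathcal C_{\ell'}}-\bar s^{e'}$ is zero. Again $\mathbb E[G_e''G_{e'}'']=0$.

Summing (10) and (11) now gives

$$
\Big\|\sum_eG_e'\Big\|_{L^2}^2\le64\,\mathcal E,\qquad\Big\|\sum_eG_e''\Big\|_{L^2}^2\le128\,\mathcal E .
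$$

The lemma follows from Step 1, contraction and the triangle inequality. ∎

### E. One Budget for All Levels

**Lemma 6 (Shared Memory).** *There is a shift for which $\mathcal E\le4ST$.*

**Proof.** The quantities $I_e^{\rm in}$ and $I_e^{\rm out}$ depend only on the triple $(\ell,a,b)$, and not on the shift. Call a triple *full* if $b-a=2^\ell$.

*Common starting time.* Fix $a$, and consider the full triples $e_\ell=(\ell,a,a+2^\ell)$ that fit in $(0,T]$. The labels after round $a$ are independent of $(s,M_a)$. Fix these labels, so that the sets $\mathcal B_{e_\ell}$ are deterministic. Since $\mathcal B_{e_\ell}\cup\mathcal C_\ell\subseteq\mathcal B_{e_{\ell+1}}$ and conditioning reduces entropy,

$$
\sum_\ell\Big[H(M_a\mid s_{\mathcal B_{e_\ell}})-H(M_a\mid s_{\mathcal B_{e_\ell}\cup\mathcal C_\ell})\Big]\le H(M_a).
$$

Averaging over the labels gives

$$
\sum_\ell I_{e_\ell}^{\rm in}\le S. \tag{12}
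$$

*Common ending time.* Fix $b$, and now let $e_\ell=(\ell,b-2^\ell,b)$ range over the full triples that fit in $(0,T]$. Let $\mathcal G_\ell$ be generated by $s$, all labels, the record up to round $b-2^\ell$, and the vectors $z^{e_j}$ with $j>\ell$. Then $\mathcal A_{e_\ell}\subseteq\mathcal G_\ell$.

Given the labels, $z^{e_\ell}$ depends only on neutral observations of level-$\ell$ agents after round $b-2^\ell$. It is therefore independent of $\mathcal G_\ell$ given $\mathcal A_{e_\ell}$. Hence

$$
I_{e_\ell}^{\rm out}\le I(z^{e_\ell};M_b\mid\mathcal G_\ell)=H(M_b\mid\mathcal G_\ell)-H(M_b\mid\mathcal G_\ell,z^{e_\ell}).
$$

For $\ell\ge1$, the field $\mathcal G_{\ell-1}$ contains $\mathcal G_\ell$ and determines $z^{e_\ell}$. Summing over levels therefore gives

$$
\sum_\ell I_{e_\ell}^{\rm out}\le H(M_b)\le S. \tag{13}
$$

*Choice of the shift.* Draw $h$ uniformly. A given full triple of level $\ell$ is an epoch only if $a\equiv h\pmod{2^\ell}$, which has probability $2^{-\ell}$. This cancels its weight in $\mathcal E$. By (12) and (13), the full epochs contribute at most $2ST$ on average.

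Each level has at most two shorter epochs, and each of these has $I_e^{\rm in}+I_e^{\rm out}\le2S$. Together they contribute at most

$$
4S\sum_{\ell\le\ell^\star}2^\ell\le8S\,2^{\ell^\star}\le2ST .
$$

Some shift therefore has $\mathcal E\le4ST$. ∎

**Lemma 7 (Fisher Information).** *If $c_k=r_k^{-1/2}$ and $r_{\min}T\ge1$, then $\mathcal I(\theta)\le8000\,ST$ for every admissible $\theta$.*

**Proof.** Use the shift from Lemma 6 in (9). Lemmas 3–5 give

$$
\mathcal I(\theta)\le4\big(\sqrt{33}+16+\sqrt{512}\big)^2ST\le8000\,ST. \qquad∎
$$

### F. The Risk Bound

**Proof of Theorem 2.** We use the van Trees argument [18]. Draw $\theta$ independently of $s$ from the density

$$
\varphi(\theta)=\theta_0^{-1}\cos^2\Big(\frac{\pi\theta}{2\theta_0}\Big),\qquad|\theta|\le\theta_0,
$$

whose Fisher information is $\pi^2/\theta_0^2$. The probabilities of $(s,M_T)$ are polynomials in $\theta$, and their support does not depend on $\theta$. Integration by parts gives

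$$
\mathbb E\Big[(\widehat m-m)\,\partial_\theta\ln\big(\varphi(\theta)\,\mathbb P_\theta(s,M_T)\big)\Big]=\mathbb E\,\partial_\theta m .
$$

By the Cauchy–Schwarz inequality and (6),

$$
\mathbb E(\widehat m-m)^2\ge\frac{(\sum_kq_kc_k)^2}{16\,\big(\sup_{|\theta|\le\theta_0}\mathcal I(\theta)+\pi^2/\theta_0^2\big)}. \tag{14}
$$

We apply (14) twice.

1. Take $c_k=r_k^{-1/2}$ and $\theta_0=1/(2\sqrt{ST})$. By Lemma 7, the risk is at least $\|v\|_1^2/(16\cdot8040\,ST)$.
2. Take $c_k=v_k/(\|v\|_2\sqrt{r_k})$ and $\theta_0=1/(2\sqrt T)$. By Lemma 3, $\mathcal I(\theta)\le2T$, and the risk is at least $\|v\|_2^2/(16\cdot42\,T)$.

In both cases $\theta_0c_k\le1/2$, because $r_kT\ge1$ and $S\ge1$. In both cases (6) gives $|m|\le\sqrt{V/T}$.

One of the two terms in (1) is at least $V/2$. The corresponding prior has Bayes risk at least $10^{-6}V/T$ for every seed, and hence also after averaging over the seed. Some instance in the support of that prior has at least this risk. ∎

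## Appendix D: Proof of Theorem 3

### A. Upper Bound

We combine Lemma 2 with the standard analysis of mini-batch gradient descent [19] and weighted averaging [20].

The vectors $w_j$ and $\widehat w$ remain in $\mathcal W$, since rounding toward zero does not increase norms. Together they take at most $N^{12d}\le2^{S/2}$ values. The total memory is thus at most $S$ bits.

Lemma 2 applies to each block, with horizon $B$ and budget $\lfloor S/2\rfloor$. Replace each $\widehat g_j$ by its unbiased counterpart $\widetilde g_j$. The conditional variance of $\widetilde g_j$ is at most

$$
\sigma^2\triangleq1083\,G^2V/B .
$$

The modified run agrees with the actual run except with probability at most $nN^{-4}\le N^{-3}$. This event and the rounding of $\widehat w$ change the expected risk by at most $3GRN^{-3}$.

Since $V/T\ge1/N$, this amount is absorbed by the leading terms of the theorem. For $\nu>0$ we also use $R\le G/\nu$, which follows by comparing the gradients at two opposite points on the boundary of $\mathcal W$.

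Consider the modified run, with $\mu_j\le1/(2\delta)$. Smoothness and convexity give

$$
J(w_j^+)-J(w^\star)\le\nabla J(w_j)^{\mathsf T}(w_j^+-w^\star)+\frac\delta2\|w_j^+-w_j\|^2-\frac\nu2\|w_j-w^\star\|^2 .
$$

The projection satisfies

$$
2\mu_j\,\widetilde g_j^{\mathsf T}(w_j^+-w^\star)\le\|w_j-w^\star\|^2-\|w_j^+-w^\star\|^2-\|w_j^+-w_j\|^2 .
$$

The error $\xi_j=\nabla J(w_j)-\widetilde g_j$ has conditional mean zero, and

$$
\xi_j^{\mathsf T}(w_j^+-w_j)\le\mu_j\|\xi_j\|^2+\frac{\|w_j^+-w_j\|^2}{4\mu_j}.
$$

Finally, rounding moves $w_j^+$ by at most $RN^{-4}$, so it changes the squared distance to $w^\star$ by at most $4R^2N^{-4}$. With $D_j=\mathbb E\|w_j-w^\star\|^2$, these facts yield

$$
\mathbb EJ(w_j^+)-J(w^\star)\le\frac{\mu_j^{-1}-\nu}2D_j-\frac{\mu_j^{-1}}2D_{j+1}+\mu_j\sigma^2+\frac{2R^2}{\mu_jN^4}. \tag{15}
$$

For $\nu=0$, take $\gamma_j=1$ and $\mu_j^{-1}=2\delta+\sigma\sqrt n/R$. Averaging (15) and using convexity bounds the excess risk by

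$$
C\Big(\frac{\delta R^2}{n}+\frac{\sigma R}{\sqrt n}\Big).
$$

For $\nu>0$, let $j_0=\lceil4\delta/\nu\rceil$, $\mu_j^{-1}=\nu(j+j_0)/2$ and $\gamma_j=j+j_0-1$. Then $\gamma_j(\mu_j^{-1}-\nu)=\gamma_{j-1}\mu_{j-1}^{-1}$, so the weighted sum of (15) telescopes. Since $\sum_j\gamma_j\ge n^2/2$ and $\mu_j^{-1}\le3\delta n$, the excess risk is at most

$$
\frac{\nu j_0^2R^2}{2n^2}+\frac{4\sigma^2}{\nu n}+\frac{6\delta nR^2}{N^4}\le C\Big(\frac{\delta^2R^2}{\nu n^2}+\frac{\sigma^2}{\nu n}\Big).
$$

Substituting $n\ge T/(2B)$ proves part (a).

### B. Lower Bound

Suppose first that $\nu>0$. For samples $x\in\{-1,+1\}$, use the loss

$$
Q(w;x)=\frac\nu2\|w\|^2-\frac G2\,x\,w^{(1)},
$$

where $w^{(1)}$ is the first coordinate of $w$. Assumption 2 holds because $\nu\le\delta$ and $\nu R\le G/2$.

On the instances of Theorem 2 we have $|m|\le\epsilon\le\nu R/G$. The unconstrained minimizer has first coordinate $Gm/(2\nu)$ and all other coordinates zero, so it lies in $\mathcal W$.

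Any $S$-bit learner defines an $S$-bit estimator $\widehat m=2\nu\widehat w^{(1)}/G$, and

$$
J(\widehat w)-J(w^\star)=\frac\nu2\|\widehat w-w^\star\|^2\ge\frac{G^2}{8\nu}(\widehat m-m)^2 .
$$

Theorem 2 gives the bound $cG^2\epsilon^2/\nu$.

For the convex class, use the same loss with $G\epsilon/R$ in place of $\nu$. The conditions on $\epsilon$ make this choice admissible, and the bound becomes $cGR\epsilon$. ∎
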